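# The Sign of the Causal Effect in Two-Sample Instrumental Variable Analyses with Heterogeneous Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sample instrumental variable (TSIV) analyses combine an exposure study with an outcome study. If the instruments are distributed differently in the two studies, the estimators of Zhao et al. (2019) adjust by inverting both sample covariance matrices. This takes at least as many observations as there are instruments. We determine how far this requirement can be lowered when the target is the sign of the causal effect. We assume a linear model common to both populations, bounded fourth moments, and an effect and total instrument strength bounded away from zero and infinity. The two covariance matrices are unknown apart from fixed, known bounds on their eigenvalues. With $q\to\infty$ instruments and $n$ observations per sample, the sign can be recovered uniformly if and only if $n/q^{1-1/L}\to\infty$. The integer $L\ge2$ is given explicitly by a ratio of elliptic integrals in the two condition numbers. A second formula gives $L$ when one covariance matrix is instead bounded relative to the other. We also find the exact order of the reference panels needed when the marginal associations are known without error. Whenever $L\ge3$, there are sample sizes at which the effect is reliably detected, yet no method finds its direction asymptotically better than a coin toss in the worst case.

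## 1. Introduction

An instrumental variable (IV) allows a causal effect to be estimated despite unmeasured confounding. The instrument-exposure and instrument-outcome associations need not be measured on the same individuals (Angrist and Krueger, 1992; Inoue and Solon, 2010). Such two-sample designs are routine in Mendelian randomization, where the instruments are genetic variants.

Zhao et al. (2019) pointed out that the two studies often represent populations with different instrument covariance matrices. Their linear TSIV estimators remove the discrepancy by normalizing each association with the inverse of its own sample covariance matrix. For summary data, they propose taking these matrices from reference panels. Either way, $q$ instruments call for at least $q$ observations from each population.

Often the first scientific question is only whether the exposure is harmful or protective. With homogeneous samples, the inner product of the two association vectors has the sign of the effect, and $n\gg\sqrt q$ observations are enough to find it. With heterogeneous samples, this inner product can have the wrong sign.

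This paper locates the sample size needed for the sign within the range from $\sqrt q$ to $q$. We work in the linear model, under the signal and moment conditions of Section 2. Suppose the eigenvalues of the covariance matrix of population $s\in\{a,b\}$ are known to lie in $[1/\kappa_s,1]$. Define

$$
t_s=\frac{2\sqrt{\kappa_s}}{\kappa_s-1},\qquad
\Lambda_1=\frac{\int_0^\infty\{(1+t_a^2x^2)(1+t_b^2x^2)\}^{-1/2}\,dx}{\int_0^1\{(1+t_a^2x^2)(1+t_b^2x^2)\}^{-1/2}\,dx}. \tag{1}
$$

We prove that the threshold is $q^{1-1/L}$ with $L=\lfloor\Lambda_1\rfloor+1$. There is no logarithmic gap, and the result includes the points at which $L$ jumps. Table 1 lists the first few cases.

**Table 1.** Thresholds for the sign when $\kappa_a=\kappa_b=\kappa$. The breakpoints are $\cot^2(\pi/(4j))$ for $j=2,3,\dots$, shown rounded.

| Range of $\kappa$ | $L$ | Individual-level samples | Panels, given exact summary data |
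|---|---|---|---|
| $(1,\ 5.83)$ | 2 | $n\gg q^{1/2}$ | none needed |
| $[5.83,\ 13.93)$ | 3 | $n\gg q^{2/3}$ | $m\gg1$ |
| $[13.93,\ 25.27)$ | 4 | $n\gg q^{3/4}$ | $m\gg q^{1/2}$ |
| $[25.27,\ 39.86)$ | 5 | $n\gg q^{4/5}$ | $m\gg q^{2/3}$ |

Section 2 states the problem and reviews related work. Sections 3 and 4 show that the threshold is governed by the largest size of a certain pair of tridiagonal matrices, which we call a chain. Section 5 computes this size and obtains (1). Section 6 computes it when the heterogeneity itself is bounded. Section 7 collects the results in Theorem 1 and discusses their scope.

## 2. Background

### 2.1 Problem setup

The labels $a$ and $b$ refer to the exposure and outcome populations. We write $\|\cdot\|$ for the Euclidean or operator norm, $\preceq$ for the positive semidefinite order, and $e_i$ for a coordinate vector. Constants hidden in $\lesssim$ do not depend on $q$ or on the sample sizes.

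**Assumption 1** (Linearity and structural invariance). The two samples are independent. Within population $s$, the observations are independent copies of centered variables satisfying

$$
x^s=\gamma^Tz^s+v^s,\qquad y^s=\beta x^s+u^s,
$$

where $z^s\in\mathbb R^q$ is independent of $(u^s,v^s)$.

**Assumption 2** (Signal and moments). For a fixed $K\ge3$, both $|\beta|$ and $\|\gamma\|$ lie in $[1/K,K]$. The fourth moments of $u^s$, $v^s$ and $f^Tz^s$ are at most $K$ for every unit vector $f$.

Write $A=\mathrm{Cov}(z^a)$ and $B=\mathrm{Cov}(z^b)$. The marginal associations are

$$
\mu=\mathrm{Cov}(z^a,x^a)=A\gamma,\qquad \nu=\mathrm{Cov}(z^b,y^b)=\beta B\gamma.
$$

**Assumption 3** (Conditioning). We have $\kappa_a^{-1}I\preceq A\preceq I$, together with one of the following:

- (3-1) $\kappa_b^{-1}I\preceq B\preceq I$;
- (3-2) $\eta^{-1}A\preceq B\preceq A$.

The constants $\kappa_a,\kappa_b,\eta>1$ are fixed and known. The two versions define separate models, and Sections 3 and 4 apply to either one. We study two problems.

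**The individual-level problem.** We observe $n$ copies of $(z^a,x^a)$ and $n$ copies of $(z^b,y^b)$.

**The summary-data problem.** We are given $\mu$, $\nu$, $\mathrm{Var}(x^a)$ and $\mathrm{Var}(y^b)$ exactly. We also observe reference panels consisting of $m$ copies of $z^a$ and $m$ copies of $z^b$.

The *minimax error* is the infimum, over possibly randomized rules, of the largest probability under Assumptions 1–3 of reporting the wrong sign of $\beta$. It is at most $1/2$. We call the sign *recoverable* if the minimax error tends to zero as $q\to\infty$, with $n$ or $m$ depending on $q$.

### 2.2 Literature review

*2.2.1 Two-sample IV estimators.* Besides deriving their linear estimators, Zhao et al. (2019) show that the sign can remain identified in a binary monotone model whose noise distribution differs between samples. In our model $\beta$ itself is identified, and the obstacle is the sample size. Kasenally, Guan and Windmeijer (2026) develop efficient estimation and tests for heterogeneous samples with a fixed number of instruments. Schur et al. (2026) let the number of instruments grow in proportion to the sample size. They assume that the instrument-exposure covariance is the same in both populations, which here would mean $A\gamma=B\gamma$.

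*2.2.2 Regression with an unknown covariance matrix.* The closest statistical work concerns a single population. Verzelen and Gassiat (2018) show that an unknown covariance matrix makes the explained variance much harder to estimate. Kong and Valiant (2018) estimate it through unbiased estimates of polynomials in that matrix. They obtain sample sizes of the form $q^{1-1/k}$, with $k$ depending on the desired accuracy, and corresponding lower bounds. We borrow their approach to estimation, and (4) below is a two-sample version of their variance bound. Hiding moment-matched alternatives in random directions is also a familiar strategy in this literature.

Lu (2026) finds the minimax rate for a linear functional when $q/n$ is bounded and exceeds one. His exponent also involves elliptic integrals, which arise there from a conformal map. Our question concerns $q/n\to\infty$ and two matrices that need not commute. To our knowledge, its threshold has not been determined before.

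*2.2.3 Products of positive definite matrices.* Strang (1962) showed that $AB+BA$ is positive definite for all pairs satisfying (3-1) exactly when $(\sqrt{\kappa_a}-1)(\sqrt{\kappa_b}-1)<2$; see also Gustafson (1968). We extend this criterion to polynomials of every degree. The proof uses the diagonal scaling argument of Forsythe and Straus (1955). It also uses Euler's method for symmetric biquadratic equations, known from Poncelet's theorem (Griffiths and Harris, 1978). Tridiagonal matrices are classical hard instances in optimization (Nesterov, 2004).

## 3. Recovering the sign from heterogeneous samples

### 3.1 Chains

Call a pair $(A,B)$ of symmetric matrices, of any size, *admissible* if it satisfies Assumption 3. Admissibility is preserved by direct sums, and by compressions $(V^TAV,V^TBV)$ with $V^TV=I$.

A *chain of length* $\ell$ is an admissible pair of $\ell\times\ell$ tridiagonal matrices, together with a unit vector $g$, such that

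$$
Ag\in\mathbb Re_1,\qquad Bg\in\mathbb Re_\ell.
$$

Thus the exposure is marginally associated with only the first instrument in one population, and with only the last instrument in the other.

For example, take $\ell\ge2$, let $g$ be constant, and let all entries next to the diagonal equal $-1$. Give $A$ the diagonal $(3,2,\dots,2,1)$ and $B$ the reverse. Both matrices have eigenvalues $4\sin^2((2j-1)\pi/(4\ell))$, $1\le j\le\ell$. After scaling, this is a chain under (3-1) whenever $\kappa_a,\kappa_b\ge\cot^2(\pi/(4\ell))$.

A chain of length 1 always exists. **Let $L\ge2$ be the smallest length for which no chain exists.** Sections 5 and 6 show that $L$ is finite and compute it.

We will use the following observation twice. Suppose $A$ and $B$ are positive definite and block tridiagonal for an orthogonal decomposition $E_1\oplus\dots\oplus E_\ell$. Then

$$
\gamma\ne0,\quad A\gamma\in E_1,\quad B\gamma\in E_\ell\quad\Longrightarrow\quad\text{every component }\gamma_i\in E_i\text{ is nonzero}. \tag{2}
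$$

Indeed, suppose $\gamma_i=0$, and write $\gamma=\gamma_-+\gamma_+$ for the parts before and after block $i$. Then $\gamma_+^TA\gamma_+=\gamma_+^TA\gamma=0$ and $\gamma_-^TB\gamma_-=\gamma_-^TB\gamma=0$. This forces $\gamma=0$.

### 3.2 A moment with the sign of the causal effect

A *word* $W$ is a product of $|W|\ge0$ factors, each equal to $A$ or $B$. Let $\mathcal M$ be the set of vectors

$$
\big(\gamma^TAWB\gamma\big)_{|W|\le L-2}
$$

arising from admissible pairs of all sizes and unit vectors $\gamma$. Direct sums show that $\mathcal M$ is convex. Compression to the span of $\{W\gamma:|W|\le L\}$ leaves the vector unchanged and makes the dimension less than $2^{L+1}$. Hence $\mathcal M$ is compact.

We claim that $0\notin\mathcal M$. Suppose that $(A,B,\gamma)$ gives the zero vector. Let $V_0=\{0\}$, let $V_L$ be the whole space, and put

$$
V_i=\mathrm{span}\{WA\gamma:|W|\le i-1\},\qquad1\le i\le L-1.
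$$

Let $E_i$ be the orthogonal complement of $V_{i-1}$ in $V_i$. Both matrices are symmetric and map $V_i$ into $V_{i+1}$, so both are block tridiagonal. We have $A\gamma\in E_1$. The vanishing moments say that $B\gamma\perp V_{L-1}$, so $B\gamma\in E_L$. By (2), we may compress to the orthonormal vectors $\gamma_i/\|\gamma_i\|$. Their span contains $\gamma$, so the result is a chain of length $L$. This contradicts the definition of $L$.

We can therefore separate $\mathcal M$ strictly from zero. This gives coefficients $c_W$, depending only on the constants in Assumption 3, such that

$$
\sum_{|W|\le L-2}c_W\,\gamma^TAWB\gamma\ \ge\ \|\gamma\|^2 \tag{3}
$$

for every admissible pair and every $\gamma$. Consequently $\theta=\sum_Wc_W\,\mu^TW\nu$ has the sign of $\beta$, and $|\theta|\ge K^{-3}$.

### 3.3 Estimating the moment

Divide each sample into $L$ folds of size $\lfloor n/L\rfloor$. For a word $W=C_j\cdots C_1$, estimate $\mu^TW\nu$ by $\hat\mu^T\hat C_j\cdots\hat C_1\hat\nu$. Each factor is a sample second moment computed on its own fold. The product is unbiased, and summing over words gives an unbiased estimator $\hat\theta$.

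For fixed unit vectors $f$ and $h$, Assumption 2 and the Cauchy–Schwarz inequality show that $f^T\hat C_ih$, $f^T\hat\mu$ and $f^T\hat\nu$ have variance $\lesssim1/n$. Put $\xi_0=\hat\nu$ and $\xi_i=\hat C_i\xi_{i-1}$. Summing over the $q$ coordinate vectors $f$ and using induction gives

$$
\mathrm E\|\xi_i\|^2\lesssim(1+q/n)^{i+1}.
$$

Let $s_i=\sup_{\|f\|\le1}\mathrm{Var}(f^T\xi_i)$, so that $s_0\lesssim1/n$. Conditioning on $\xi_{i-1}$ gives $s_i\lesssim s_{i-1}+\mathrm E\|\xi_{i-1}\|^2/n$. In the same way, $\mathrm{Var}(\hat\mu^T\xi_j)\lesssim s_j+\mathrm E\|\xi_j\|^2/n$. Since $j\le L-2$,

$$
\mathrm{Var}(\hat\theta)\lesssim n^{-1}(1+q/n)^{L-1}. \tag{4}
$$

In the summary-data problem we use $\mu$ and $\nu$ themselves, and compute the $\hat C_i$ from the panels. If $L=2$, then $\theta$ is known. Otherwise $s_0=0$ and $\mathrm E\|\xi_i\|^2\lesssim(1+q/m)^i$, so the same recursion gives $\mathrm{Var}(\hat\theta)\lesssim m^{-1}(1+q/m)^{L-3}$. Chebyshev's inequality now yields our first result.

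**Proposition 1.** *Under Assumptions 1–3, the rule $\mathrm{sign}(\hat\theta)$ recovers the sign from individual-level data if $n/q^{1-1/L}\to\infty$. In the summary-data problem it is always correct if $L=2$. If $L\ge3$, it recovers the sign when $m/q^{1-1/(L-2)}\to\infty$.*

**Remark 1.** Two related tasks need only $n\gg\sqrt q$, whatever the fixed condition numbers. If $A=B$, then $\mu^T\nu=\beta\|A\gamma\|^2$ already has the right sign. For any admissible pair, $\beta=0$ can be tested against $|\beta|\ge1/K$ by estimating $\|\nu\|^2$ from two folds. In both cases the argument above gives variance $\lesssim(1+q/n)/n$.

## 4. Limits on recovering the sign

We now place a chain of length $L-1$ in random directions of $\mathbb R^q$. For a positive definite matrix $A\preceq I$ and a rectangular matrix $U$, define

$$
A_U=(I-UU^T+UA^{-1}U^T)^{-1}.
$$

If $(A,B)$ is admissible and $\|U\|\le1$, then $(A_U,B_U)$ is admissible. To check this, write Assumption 3 in terms of inverses and use $I-UU^T\succeq0$.

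We need three standard facts.

- **(F1)** Decreasing the covariance matrix of a centered Gaussian vector cannot decrease the probability of a symmetric convex set (Anderson, 1955).
- **(F2)** For $k\le N$, all singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- **(F3)** If two laws have Kullback–Leibler divergence at most $\delta$, the two error probabilities of any test between them sum to at least $\max\{1-\sqrt{\delta/2},\,e^{-\delta}/2\}$ (Tsybakov, 2009, Chapter 2).

### 4.1 Hiding the interior of a tridiagonal model

Fix $r\ge1$ and positive definite tridiagonal matrices $C^a,C^b$ indexed by $0,\dots,r+1$. Call $o=\{0,r+1\}$ the outer indices and $h=\{1,\dots,r\}$ the hidden indices. Assume $C^s_{hh}\preceq I$, and put

$$
D^s=(C^s_{hh})^{-1}-I\succeq0,\qquad R^s=C^s_{oh}(C^s_{hh})^{-1},\qquad V^s=C^s_{oo}-R^sC^s_{ho}\succ0.
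$$

Given $U\in\mathbb R^{d\times r}$, draw $n$ independent observations $(z,w)$ from each population, where $w=(w_0,w_{r+1})$ and

$$
z\sim N\big(0,(I+UD^sU^T)^{-1}\big),\qquad w\mid z\sim N(R^sU^Tz,\,V^s). \tag{5}
$$

Let $Z$ be the $2n\times d$ matrix that stacks the two designs $Z^a$ and $Z^b$. Suppose $n\to\infty$ and $n/d\to0$. With $\lambda=(\sqrt d+\sqrt n)^2$, give $U$ the prior density proportional to

$$
\exp(-\lambda\|U\|_F^2/2)\prod_{s}\det(I+UD^sU^T)^{-n/2}.
$$

This prior is proper because the determinants are at least one. Let $Q_+$ be the marginal law of the data. Let $Q_-$ be their law after every $w_{r+1}$ is negated. The distribution of $Z$ is the same under both.

The determinants in the prior cancel those in the likelihood. The joint density of $(U,Z)$ is therefore proportional to

$$
\exp\Big\{-\tfrac\lambda2\|U\|_F^2-\tfrac12\|Z\|_F^2-\tfrac12\sum_s\|Z^sU(D^s)^{1/2}\|_F^2\Big\}. \tag{6}
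$$

Given $Z$, the matrix $U$ is centered Gaussian with covariance at most $\lambda^{-1}I$. Its projection on the null space of $Z$, which has dimension $d-2n$, has independent $N(0,1/\lambda)$ coordinates. We bound the largest singular value of $U$ by (F1) and (F2), and the smallest by applying (F2) to this projection. With probability tending to one, all of them lie in $[1/2,1]$.

Given $U$, the matrix $Z$ is centered Gaussian with covariance at most $I$. It is standard Gaussian on the orthogonal complement of the columns of $U$. By the same reasoning, its singular values are $\sqrt d+O(\sqrt n)$ with probability tending to one. On this event, which depends only on $Z$,

$$
H=\lambda(ZZ^T)^{-1}-I\qquad\text{satisfies}\qquad\|H\|\lesssim\sqrt{n/d}. \tag{7}
$$

Next we find the law of the $w$'s given $Z$. Let $\Pi^s$ be the coordinate projection of $\mathbb R^{2n}$ on sample $s$. Write $\mathbf C=C^a\otimes\Pi^a+C^b\otimes\Pi^b$, define $\mathbf D,\mathbf R,\mathbf V$ likewise, and put $\mathbf H=I_r\otimes H$. By (6), the stacked columns of $ZU$ are conditionally centered Gaussian with precision matrix

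$$
I_r\otimes\lambda(ZZ^T)^{-1}+\mathbf D=\mathbf C_{hh}^{-1}+\mathbf H.
$$

Hence the $w$'s are conditionally centered Gaussian, with covariance

$$
\Gamma_+=\mathbf V+\mathbf R(\mathbf C_{hh}^{-1}+\mathbf H)^{-1}\mathbf R^T
=\mathbf C_{oo}+\sum_{j\ge1}(-1)^j\,\mathbf C_{oh}\mathbf H(\mathbf C_{hh}\mathbf H)^{j-1}\mathbf C_{ho}. \tag{8}
$$

The series converges on the event (7) for large $d$.

The $j$th term contains $j+1$ factors taken from $\mathbf C$. Each moves the index in $\{0,\dots,r+1\}$ by at most one, and $\mathbf H$ does not move it. So the $(0,r+1)$ block receives no contribution from $j<r$, and its operator norm is $\lesssim\|H\|^r$.

Under $Q_-$ the conditional covariance $\Gamma_-$ differs only in the sign of this block and its transpose. Thus $\Delta=\Gamma_+-\Gamma_-$ satisfies $\|\Delta\|_F^2\lesssim n(n/d)^r$. The matrices $\Gamma_\pm$ have the same eigenvalues, and these are bounded below because $\Gamma_+\succeq\mathbf V$. The two directed divergences between the conditional laws sum to

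$$
\tfrac12\mathrm{tr}(\Gamma_-^{-1}\Delta\Gamma_+^{-1}\Delta)\lesssim\|\Delta\|_F^2.
$$

Applying (F3) conditionally on $Z$ proves the following.

**Lemma 1.** *In the construction above, the singular values of $U$ lie in $[1/2,1]$ with prior probability $1-o(1)$. For some $\delta\lesssim n(n/d)^r$, the error probabilities of every test between $Q_+$ and $Q_-$ sum to at least $(1-o(1))\max\{1-\sqrt{\delta/2},\,e^{-\delta}/2\}$.*

### 4.2 Individual-level data

Let $(A,B,g)$ be a chain of length $r=L-1$, and let $d=q$. Let $\epsilon,\epsilon'$ be independent standard normal noises. Define

- $C^a$ as the covariance matrix of $(g^Tf+\epsilon,\ f,\ \epsilon')$, where $f\sim N(0,A)$;
- $C^b$ as the covariance matrix of $(\epsilon',\ f,\ g^Tf+\epsilon)$, where $f\sim N(0,B)$.

Both are positive definite, and the chain property makes both tridiagonal.

In (5), set $x^a=w_0$ in sample $a$ and $y^b=w_{r+1}$ in sample $b$. The unused coordinate in each sample is independent noise. Given $U$, the data follow the TSIV model with covariance matrices $(A_U,B_U)$, first-stage vector $\gamma=Ug$, and effect $\beta=1$. Negating $w_{r+1}$ changes the effect to $\beta=-1$.

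For either sign, we can take $u^s$ and $v^s$ to be jointly normal with unit variances and correlation $-\beta/2$. Then $\beta v^s+u^s$ has unit variance, as required. Assumptions 1–3 therefore hold with prior probability $1-o(1)$. Lemma 1 applies with

$$
\delta\lesssim n^L/q^{L-1}. \tag{9}
$$

### 4.3 Summary data

Suppose $L\ge4$. Index a chain of length $L-1$ by $0,\dots,r+1$, so that $r=L-3$. Apply (5) with $C^a=A$, $C^b=B$, $d=q-2$ and sample size $m$. This time the whole vector $(w_0,z,w_{r+1})$ is the instrument.

Let $\tilde U$ act as the identity on the outer coordinates and as $U$ on the hidden ones. Expanding the Gaussian density in (5) shows that the instrument covariance matrices are $A_{\tilde U}$ and $B_{\tilde U}$. Take $\gamma=\tilde Ug$ and $\beta=1$, with noise as in Section 4.2.

Since $Ag$ is supported on an outer coordinate, $\tilde U^T\tilde UAg=Ag$. It follows that $A_{\tilde U}^{-1}\tilde UAg=\gamma$, and the same holds for $B$. Thus

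$$
\mu=\tilde UAg,\qquad\nu=\tilde UBg,\qquad\mathrm{Var}(x^a)=1+g^TAg,\qquad\mathrm{Var}(y^b)=1+g^TBg.
$$

None of these depends on $U$. The vector $\mu$ is supported on the first coordinate, and $\nu$ on the last.

Let $S$ negate the last coordinate. The model with covariance matrices $SA_{\tilde U}S$ and $SB_{\tilde U}S$, first-stage vector $S\gamma$, and effect $\beta=-1$ has exactly the same summary data. The panels in the two models have laws $Q_+$ and $Q_-$. Lemma 1 applies with

$$
\delta\lesssim m^{L-2}/q^{L-3}. \tag{10}
$$

If $L=3$, append $q-2$ independent standard normal instruments to a chain of length 2, and use the same reflection of the chain's last coordinate. The divergence between the panels is $O(m)$, so (10) and (F3) apply directly.

Finally, additional observations cannot increase the minimax error. When using Lemma 1, we may therefore enlarge the sample so that its size diverges, while the right side of (9) or (10) stays bounded or still tends to zero. The sample size is then $o(q)$, as the lemma requires. We have proved the converse of Proposition 1.

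**Proposition 2.** *Under Assumptions 1–3, the individual-level minimax error is bounded away from zero along any sequence on which $n/q^{1-1/L}$ is bounded. It tends to $1/2$ if this ratio tends to zero. For $L\ge3$, both statements hold in the summary-data problem with the ratio $m/q^{1-1/(L-2)}$. These bounds already hold for Gaussian data with $\beta\in\{-1,1\}$.*

## 5. The longest chain for given condition numbers

This section assumes (3-1). Put $\rho_s=(\kappa_s-1)/(\kappa_s+1)$ and $\sigma_s=(1-\rho_s^2)^{1/2}$, so that $t_s=\sigma_s/\rho_s$. We first study *strict* chains, whose eigenvalues lie in the open intervals $(1/\kappa_s,1)$.

### 5.1 Reduction to a scalar recursion

By (2), no coordinate of $g$ vanishes. After changing signs of coordinates, we may write $g_i=\sqrt{p_i}>0$. The normalization of $p$ will play no role. For fixed $p$, the existence of $A$ and the existence of $B$ are separate questions.

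A symmetric tridiagonal $A$ satisfies $Ag\in\mathbb Re_1$ exactly when $\mathrm{diag}(g)A\,\mathrm{diag}(g)$ has zero row sums outside its first row. Equivalently, the quadratic form of this matrix is

$$
\sum_{i=1}^\ell c_i(f_i-f_{i-1})^2,\qquad f_0=0,
$$

for some real $c_i$. Change variables to the increments $f_i-f_{i-1}$. In these variables the form $\sum_ip_if_i^2$ has matrix $N^{-1}$, where $N$ is tridiagonal and

$$
h^TNh=\sum_{i=1}^\ell\frac{(h_{i-1}-h_i)^2}{p_i},\qquad h=(h_0,\dots,h_{\ell-1}),\quad h_\ell=0.
$$

The eigenvalue condition reads $\kappa_a^{-1}N^{-1}\prec\mathrm{diag}(c)\prec N^{-1}$. So a suitable $A$ exists exactly when $N\prec\Xi\prec\kappa_aN$ for some diagonal matrix $\Xi$.

Following Forsythe and Straus (1955), let $N^*$ be the conjugate of $N$ by $\mathrm{diag}((-1)^i)$. This conjugation fixes diagonal matrices, and $N+N^*$ is diagonal. If $\Xi$ exists, then $N^*\prec\Xi\prec\kappa_aN$. Conversely, $N^*\prec\kappa_aN$ implies $N\prec\kappa_aN^*$, and then $\Xi=\kappa_a(N+N^*)/(\kappa_a+1)$ works.

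Writing out $\kappa_aN-N^*$, we find that $A$ exists exactly when the form

$$
\sum_{i=1}^\ell\frac{\rho\,(h_{i-1}^2+h_i^2)-2h_{i-1}h_i}{p_i} \tag{11}
$$

with $\rho=\rho_a$ is positive definite on $\{h_\ell=0\}$. By reversal of the indices, $B$ exists exactly when (11) with $\rho=\rho_b$ is positive definite on $\{h_0=0\}$.

We test both conditions by completing squares from the left. After $h_0,\dots,h_{i-1}$ have been eliminated, the first $i$ summands leave a term $\zeta_ih_i^2$, where

$$
p_i\zeta_i=\rho-\frac1{\rho+p_i\zeta_{i-1}}. \tag{12}
$$

The pivot at this step has the sign of $\rho+p_i\zeta_{i-1}$.

For $A$, we start from $\zeta^a_0=0$ and require all $\ell$ pivots to be positive. For $B$, we start from $\zeta^b_0=+\infty$ and require positive pivots and $\zeta^b_\ell>0$. In (12), a nonpositive $\zeta_{i-1}$ with a positive pivot forces $\zeta_i<0$. So the requirement for $B$ is that $\zeta_1^b,\dots,\zeta_\ell^b$ are all positive.

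Now define

$$
X_i=-\frac{p_i\zeta^a_{i-1}}{\sigma_a},\qquad Y_i=\frac{\sigma_b}{p_i\zeta^b_{i-1}},\qquad T_s(x)=\frac{x+t_s}{1-t_sx}.
$$

Then (12) becomes

$$
X_1=Y_1=0,\qquad X_{i+1}=\frac{p_{i+1}}{p_i}\,T_a(X_i),\qquad Y_{i+1}=\frac{p_i}{p_{i+1}}\,T_b(Y_i). \tag{13}
$$

A strict chain of length $\ell$ exists exactly when $p$ can be chosen so that $t_aX_i<1$ and $t_bY_i<1$ for all $i\le\ell$.

Write $P_i=T_a(X_i)T_b(Y_i)$ and $\tau=t_at_b$. We have $P_1=\tau$ and $X_{i+1}Y_{i+1}=P_i$. The free ratio $p_{i+1}/p_i$ lets us split $P_i$ into any two positive factors. For $0<P<1/\tau$, the smallest possible successor of $P$ is therefore

$$
\Psi(P)=\min\big\{T_a(X)T_b(Y):\ XY=P,\ 0<t_aX<1,\ 0<t_bY<1\big\}. \tag{14}
$$

If $P\ge1/\tau$, there is no successor.

### 5.2 Solving the recursion

As a function of $\log X$, the logarithm of the objective in (14) has a positive second derivative and diverges at both ends of its domain. The minimizer is thus unique and interior, and it depends smoothly on $P$. Differentiating at the minimizer shows that $\Psi'>0$. Also $\Psi>\tau$, and the choice $X=Y=\sqrt P$ shows that $\Psi(P)\to\tau$ as $P\downarrow0$.

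Let $Q=\Psi(P)$. After clearing denominators, the inequality $T_a(X)T_b(Y)\ge Q$ becomes

$$
(t_b+t_aQ)X+(t_a+t_bQ)Y\ \ge\ Q(1+\tau P)-P-\tau.
$$

Equality holds at the minimizer. That point is therefore a local minimum of the left side on the curve $XY=P$, where the left side equals $2\{P(t_b+t_aQ)(t_a+t_bQ)\}^{1/2}$. Squaring, and writing $\omega=t_a^2+t_b^2$, gives $F(P,Q)=0$ for

$$
\begin{aligned}
F(P,Q)&=(1-\tau P)^2Q^2-2\{(1+\tau^2+2\omega)P+\tau(1+P^2)\}Q+(P-\tau)^2\\
&=(P-Q)^2+\tau^2(PQ-1)^2-2\tau(P+Q)(1+PQ)-4\omega PQ.
\end{aligned}
$$

The second line shows that $F$ is symmetric. From the first line, its discriminant in $Q$ is $16(1+\omega+\tau^2)\,G(P)$, where

$$
G(P)=P(t_a+t_bP)(t_b+t_aP).
$$

At a root of a quadratic, the squared derivative equals the discriminant. On the curve $F=0$ we thus have $(\partial_PF)^2/(\partial_QF)^2=G(Q)/G(P)$. Implicit differentiation and $\Psi'>0$ give

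$$
\Psi'(P)=\{G(\Psi(P))/G(P)\}^{1/2}.
$$

Define $\Phi(P)=\int_0^PG(v)^{-1/2}\,dv$. Then $\Phi(\Psi(P))-\Phi(P)$ has derivative zero. Letting $P\downarrow0$ identifies the constant:

$$
\Phi(\Psi(P))=\Phi(P)+\Phi(\tau). \tag{15}
$$

The substitution $v\mapsto1/v$ preserves $G(v)^{-1/2}\,|dv|$, so we also have

$$
\Phi(1/\tau)=\Phi(\infty)-\Phi(\tau). \tag{16}
$$

In any strict chain, (15) gives $\ell\,\Phi(\tau)\le\Phi(P_\ell)<\Phi(\infty)$. Conversely, suppose $\ell\,\Phi(\tau)<\Phi(\infty)$, and choose the minimizer in (14) at each step. Then $\Phi(P_i)=i\,\Phi(\tau)$. By (16), $P_i<1/\tau$ for every $i<\ell$, so the construction reaches length $\ell$.

The substitution $v=\tau x^2$ shows that $\Phi(\infty)/\Phi(\tau)$ is the number $\Lambda_1$ in (1). Hence a strict chain of length $\ell$ exists exactly when $\ell<\Lambda_1$.

It remains to remove strictness. Any chain, with both matrices multiplied by a number slightly below one, is strict for slightly larger condition numbers. Since $\Lambda_1$ is continuous, its length is at most $\Lambda_1$.

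Conversely, let $\ell\le\Lambda_1$, and replace $(t_a,t_b)$ by $(\alpha t_a,\alpha t_b)$ with $\alpha<1$. In (1), this amounts to replacing the upper limit 1 by $\alpha$, which strictly increases the ratio. A strict chain of length $\ell$ therefore exists for the modified bounds. As $\alpha\uparrow1$, a subsequence of these chains converges to a chain for the original bounds. We have established the following.

**Proposition 3.** *Under (3-1), a chain of length $\ell$ exists if and only if $\ell\le\Lambda_1$. Hence $L=\lfloor\Lambda_1\rfloor+1$.*

**Remark 2.** A chain of length $\ell$ satisfies $g^TAWBg=0$ whenever $|W|\le\ell-2$. Together with (3), this gives a statement purely about matrices. Some linear combination of products $AWB$ of total degree at most $\ell$ has a positive definite symmetric part for all pairs satisfying (3-1) if and only if $\ell>\Lambda_1$. By (16), the case $\ell=2$ reads $t_at_b>1$, which rearranges to Strang's criterion.

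**Remark 3.** If $\kappa_a=\kappa_b=\kappa$, then $\Lambda_1=\pi/(4\arctan\kappa^{-1/2})$. This gives Table 1, and shows that the example in Section 3.1 is extremal. For large $\kappa$, the exponent $1-1/L$ equals $1-(4/\pi+o(1))\kappa^{-1/2}$.

## 6. Restricting the heterogeneity of the samples

One might expect the difficulty to disappear when the two populations are close. We therefore turn to (3-2), where $\eta$ measures the heterogeneity. Define

$$
\varphi=\log\frac{\sqrt{\kappa_a}+1}{\sqrt{\kappa_a}-1},\qquad\Lambda_2=1+\frac{\log\eta}{2\varphi}. \tag{17}
$$

Then $\cosh\varphi=1/\rho_a$. With $k_\ell=\cosh((\ell-1)\varphi)$, the condition $\ell\le\Lambda_2$ is equivalent to $k_\ell\le(1+\eta)/(2\sqrt\eta)$.

First suppose $\ell>\Lambda_2$. Let $\mathrm{Ch}_j$ be the Chebyshev polynomial of the first kind of degree $j$, and put

$$
R(x)=k_\ell^{-1}\,\mathrm{Ch}_{\ell-1}\Big(\frac{\kappa_a+1-2\kappa_ax}{\kappa_a-1}\Big).
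$$

We have $R(0)=1$ and $\|R(A)\|\le1/k_\ell$. Let $f=A^{1/2}\gamma$ and $\tilde B=A^{-1/2}BA^{-1/2}$. From $(I-\tilde B)(\tilde B-\eta^{-1}I)\succeq0$ we obtain the Kantorovich inequality

$$
(1+\eta^{-1})f^T\tilde Bf\ \ge\ \|\tilde Bf\|^2+\eta^{-1}\|f\|^2\ \ge\ 2\eta^{-1/2}\|f\|\,\|\tilde Bf\|.
$$

Consequently, for $\gamma\ne0$,

$$
\gamma^T\{I-R(A)\}B\gamma=f^T\{I-R(A)\}\tilde Bf\ \ge\ \Big(1-\frac{1+\eta}{2\sqrt\eta\,k_\ell}\Big)\gamma^TB\gamma>0. \tag{18}
$$

The left side is a combination of $\gamma^TA^jB\gamma$ for $1\le j\le\ell-1$. All of these vanish for a chain of length $\ell$, so no such chain exists. With $\ell=L$, (18) also supplies explicit coefficients for (3), up to a positive factor.

Now suppose $2\le\ell\le\Lambda_2$. Let $M$ be the transition matrix of the simple random walk on $\{1,\dots,\ell\}$ that steps inward from either end with probability one. Let $J$ be its symmetrization by the stationary weights. Then $J$ is tridiagonal with eigenvalues in $[-1,1]$, so

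$$
A=(I-\rho_aJ)/(1+\rho_a)
$$

has eigenvalues in $[1/\kappa_a,1]$.

Every row of $I-\rho_aM$ except the last annihilates the vector $(\cosh((i-1)\varphi))_{i\le\ell}$. The two endpoints have equal stationary weights. Together with reflection symmetry, this gives, for some $\alpha>0$,

$$
(A^{-1})_{11}=(A^{-1})_{\ell\ell}=\alpha,\qquad(A^{-1})_{1\ell}=\alpha/k_\ell.
$$

Take $g$ proportional to $A^{-1}e_1$, and put

$$
B_0=A+\alpha^{-1}(e_\ell e_\ell^T-e_1e_1^T).
$$

Then $B_0$ is tridiagonal and $B_0g\in\mathbb Re_\ell$. The matrix $A^{-1/2}B_0A^{-1/2}-I$ is the difference of the projections on two unit vectors with inner product $1/k_\ell$. Its nonzero eigenvalues are therefore $\pm\tanh((\ell-1)\varphi)$. It follows that $B=B_0/\{1+\tanh((\ell-1)\varphi)\}$ satisfies

$$
\eta^{-1}A\preceq e^{-2(\ell-1)\varphi}A\preceq B\preceq A.
$$

So $(A,B,g)$ is a chain, and the second model is settled as well.

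**Proposition 4.** *Under (3-2), a chain of length $\ell$ exists if and only if $\ell\le\Lambda_2$. Hence $L=\lfloor\Lambda_2\rfloor+1$.*

## 7. Summary and discussion

Propositions 1–4 combine to give the main result.

**Theorem 1.** *Suppose Assumptions 1–3 hold with fixed constants, and let $q\to\infty$. Put $L=\lfloor\Lambda_1\rfloor+1$ under (3-1) and $L=\lfloor\Lambda_2\rfloor+1$ under (3-2), with $\Lambda_1$ and $\Lambda_2$ as in (1) and (17).*

*(a) The sign of $\beta$ is recoverable from individual-level data if and only if $n/q^{1-1/L}\to\infty$.*

*(b) If $L=2$, exact summary data determine the sign without a reference panel. If $L\ge3$, the sign is recoverable in the summary-data problem if and only if $m/q^{1-1/(L-2)}\to\infty$.*

*In (a), and in (b) with $L\ge3$, the minimax error tends to $1/2$ when the stated ratio tends to zero.*

The theorem has four implications for TSIV analyses in this model.

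1. **The sign does not require inverting a covariance matrix.** For all fixed condition numbers, it can be recovered from polynomially fewer than the $q$ observations needed to compute the estimators of Zhao et al. (2019).
2. **Detecting an effect can be much easier than finding its direction.** Suppose $L\ge3$ and $\sqrt q\ll n\ll q^{1-1/L}$. By Remark 1, the null hypothesis can be tested with vanishing errors, yet the minimax error for the sign tends to $1/2$. This happens with valid instruments and a correctly specified exposure equation.
3. **Small heterogeneity matters when the instruments are highly correlated.** For every fixed $\eta>1$, we have $\Lambda_2\sim\frac14\sqrt{\kappa_a}\log\eta$ as $\kappa_a\to\infty$. The exponent then approaches one, whereas $n\gg\sqrt q$ always suffices when $A=B$.
4. **Precise marginal associations do not replace reference panels.** Knowing them exactly only changes $L$ to $L-2$ in the threshold.

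These are worst-case statements over covariance matrices with no structure beyond Assumption 3. The lower bounds use Gaussian instruments. They do not cover models restricted to discrete genotypes, or to a known block pattern of linkage disequilibrium, and such structure may lower the thresholds. The constants in our bounds depend on $L$, and we have not studied finite-sample performance.

By monotonicity in the sample sizes, Theorem 1 also holds for unequal samples whose ratio is bounded above and below. We leave open the case in which the two sample sizes grow as different powers of $q$.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Angrist, J. D. and A. B. Krueger (1992). The effect of age at school entry on educational attainment: an application of instrumental variables with moments from two samples. *J. Amer. Statist. Assoc.* 87, 328–336.

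Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Forsythe, G. E. and E. G. Straus (1955). On best conditioned matrices. *Proc. Amer. Math. Soc.* 6, 340–345.

Griffiths, P. and J. Harris (1978). On Cayley's explicit solution to Poncelet's porism. *Enseign. Math.* 24, 31–40.

Gustafson, K. (1968). The angle of an operator and positive operator products. *Bull. Amer. Math. Soc.* 74, 488–492.

Inoue, A. and G. Solon (2010). Two-sample instrumental variables estimators. *Rev. Econ. Stat.* 92, 557–561.

Kasenally, F., R. Guan and F. Windmeijer (2026). Two-sample IV: efficient estimation, overidentification testing, weak-instrument tests and inference. arXiv:2606.20240.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

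Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Schur, F., N. Pfister, P. Ding, S. Mukherjee and J. Peters (2026). Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254.

Strang, W. G. (1962). Eigenvalues of Jordan products. *Amer. Math. Monthly* 69, 37–40.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Verzelen, N. and E. Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24, 3683–3710.

Zhao, Q., J. Wang, W. Spiller, J. Bowden and D. S. Small (2019). Two-sample instrumental variable analyses using heterogeneous samples. *Statist. Sci.* 34, 317–333. arXiv:1709.00081.
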